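# Estimating Mixed Memberships in Corrupted Networks at Every Density and Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds under the degree-corrected mixed membership model, including the bound for Mixed-SLIM, require every edge to follow the model. We allow an adversary to rewire $s$ nodes and flip $m$ further pairs, and we measure the error on the remaining nodes. When no degree parameter is far below the average, we determine the minimax rate up to constants. The result covers every density, every signal strength, every loss from mixed-Hamming to squared Frobenius, and every $s$ up to any fixed fraction of the breakdown point. For arbitrary degree parameters we give a polynomial-time algorithm and a lower bound, which match for a fixed mixing matrix in sparse networks. Without corruption, the algorithm attains the minimax Frobenius rate with no logarithmic factor and no condition on sparsity.

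## 1 Introduction

Social, biological and information networks are commonly summarized by their communities, and a node often takes part in several of them. Recorded networks also contain nodes that follow no community model, such as automated accounts, and edges that were recorded wrongly. An analyst cannot hope to describe the anomalous nodes, but would like them not to spoil the estimates for everyone else. We study how far this is possible.

The stochastic blockmodel assigns each node to one community. The degree-corrected mixed membership (DCMM) model [1] allows both mixed memberships and unequal degrees. Spectral methods for such models include Mixed-SCORE [1], OCCAM [2] and SPACL [3]. Qing and Wang [4] proposed Mixed-SLIM and bounded $\|\hat\Pi-\Pi\|_F/\sqrt n$. Their theorem needs $\theta_{\max}\|\theta\|_1\ge\log n$ and a growth condition on the K-medians loss. Its bound contains $\sqrt{\log n}$, an eigengap and several minimal row lengths. Ke and Wang [5], extending the lower bound of [6], obtained the minimax rate under severe degree heterogeneity up to a factor $\sqrt{\log n}$, provided that the signal-to-noise ratio grows faster than $\log n$. None of these results allows corruption.

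Robustness has been studied for pure memberships. Outlier nodes are treated in [7, 8] and corrupted edges in [9, 10]. With a fraction $\epsilon$ of corrupted nodes, Liu and Moitra [11] add $O(\epsilon)$ to the optimal misclassification rate; see also [12]. That term does not separate the corrupted nodes from the nodes they damage.

In this paper we strengthen the main theorem of [4] in two ways. Let $d$ be the order of the average degree, $\beta$ a lower bound on the least singular value of the mixing matrix, and $\epsilon=s/n$.

First, suppose that no degree parameter is far below the average; hubs are allowed. For $1\le q\le2$, we show that the minimax mean $q$-th power error on the uncorrupted nodes has order

$$
\min\Big\{1,\ \frac1{(\beta^2d)^{q/2}}+\frac m{\beta nd}+\Phi\Big\},\qquad
\Phi=\begin{cases}\dfrac{\sqrt s}{n}\Big(\dfrac s{\beta d}\Big)^q,& s\le\beta d,\\[3mm]
\dfrac{\epsilon}{\sqrt{\beta d}}+\dfrac{\epsilon^{3/2}}{\beta\sqrt d},& s>\beta d.\end{cases}\tag{1}
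$$

Second, for arbitrary degree parameters, we give a polynomial-time algorithm that adapts to $s$, $\beta$ and the degrees. At $s=0$ it removes the logarithm, the sparsity condition and the unevaluated quantities from the bound in [4].

Our estimators differ from Mixed-SLIM. We keep the number of communities fixed and assume a positive fraction of pure nodes, whereas [5] needs only one per community. The estimator that attains (1) in all regimes is not computationally efficient.

## 2 Degree-corrected mixed membership model with corruption

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_k$ for the $k$-th singular value, and $X'$ for the transpose. Put $\|X\|_{\infty\to1}=\max_{\|v\|_\infty\le1}\|Xv\|_1$. The $j$-th row of $X$, written as a column, is $X_j$, and $X_T$ consists of the rows in $T$. Eigenvalues are ordered by magnitude. Let $\psi(v)=v_+/\|v_+\|_1$, with $\psi(v)=\mathbf 1/K$ if $v_+=0$.

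Under $DCMM(n,P,\Theta,\Pi)$, node $i$ has a degree parameter $\theta_i>0$ and a probability vector $\pi_i\in\mathbb R^K$. It is pure if $\pi_i$ is a coordinate vector. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables whose means are the entries of $\Omega=\Theta\Pi P\Pi'\Theta$. With $\bar\theta$ the average degree parameter, put

$$d_i=n\bar\theta\theta_i,\qquad d=n\bar\theta^2,\qquad\eta=(\beta^2d)^{-1/2},$$

and let $d_{(1)}\le\dots\le d_{(n)}$ be the ordered $d_i$.

An adversary sees $A$ and the parameters. It chooses a set $\mathcal O$ of at most $s$ nodes and changes the edges at these nodes arbitrarily. It also flips at most $m$ pairs outside $\mathcal O$. We observe only the resulting simple graph $\tilde A$. The loss and the risk of an estimator are

$$\mathcal L_q=\min_{\sigma}\frac1n\sum_{i\notin\mathcal O}\|\sigma\hat\pi_i-\pi_i\|^q,\qquad \mathcal R_q=\mathbb E\max_{(\mathcal O,\tilde A)}\mathcal L_q,$$

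where $\sigma$ permutes coordinates. For $s=0$, $\mathcal L_2$ is the square of the error in [4], and $\mathcal L_1$ is equivalent to the mixed-Hamming error. We may assume that each $\hat\pi_i$ is a probability vector.

We fix $K\ge2$ and $0<\mu\le1/(4K)$. The positive constants $c,C$ depend only on $K$, $\mu$ and, where it appears, $\rho$. We take $n\ge C$.

## 3 Methodology

### 3.1 A polynomial-time algorithm

The algorithm is designed for $m=0$ and takes a tuning parameter $\tau$. Define the bounded Lipschitz map $\phi(z)=(1-\mu\|z\|_1/8)_+\,z$.

**Step 1 (degree filter).** Set $S=\{1,\dots,n\}$ and $\Delta=32\mu^{-3}\tau$, and give each node charge $0$. While some node of $S$ has $D>\Delta$ neighbors in $S$, remove it, add $1/D$ to the charge of each of those neighbors, and remove all nodes of charge at least $1$.

**Step 2 (spectral filter).** Reset the charges to $0$. Let $\lambda_1,\dots,\lambda_{K+1}$ be the leading eigenvalues of $\tilde A_{S,S}$, with orthonormal eigenvectors $U^+$. Let $U$ be $\sqrt n$ times the first $K$ columns of $U^+$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K)/\tau$. Stop if

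$$|\lambda_{K+1}|\le C_1\sqrt\tau\quad\text{and}\quad\sum_{j:\|U_j\|>C_2}\|U_j\|^2\le n/2.\tag2$$

Otherwise raise the charge of each $j\in S$ at speed $\|U^+_j\|^2$ until a charge reaches $1$. Remove that node, recompute the eigenvectors and repeat, keeping the charges.

**Step 3 (centers).** Put $\hat\beta=\sigma_K(\Lambda)$ and $\ell=\Lambda U'\mathbf 1/n$. For each $j$ with $\ell'U_j\ge\mu^4/4$, form the point $U_j/\ell'U_j$. Call a point dense if at least $\mu n/4$ points lie within $C_3/(\hat\beta\sqrt\tau)$ of it. Choose dense points $\hat v_1,\dots,\hat v_K$ with the largest absolute determinant. Let $\hat M$ have columns $\hat v_k/(\hat v_k'\Lambda\hat v_k)^{1/2}$, and set

$$\hat P=\hat M'\Lambda\hat M,\qquad Z_j=\hat M^{-1}U_j,\qquad F_j=\phi(Z_j)\quad(j\in S).$$

**Step 4 (regression).** Let $x$ range over the nonzero points of $\mathbb Z^K\cap[-n^2,n^2]^K$, and put $a(x)=1/(\hat\beta\sqrt{\|x\|})$. For every node $i$, including the removed ones, and every $x$, introduce a weight $h_{ix}\ge0$ and a vector $u_{ix}\in[0,1]^S$ with $\|u_{ix}\|_1\le\mu n/8$. Define

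$$e_{ix}(j)=(1-u_{ix}(j))(\tilde A_{ij}-x'Z_j/n),\qquad h_i=\sum_xh_{ix}.$$

Maximize $\sum_ih_i-\mathrm{tr}B$ over $h$, $u$ and symmetric $B$, subject to

$$h_i\le1,\qquad\sum_xh_{ix}\frac{\|F'e_{ix}\|^2}{\|x\|}\le1,\qquad\sum_xh_{ix}a(x)u_{ix}u_{ix}'\preceq B\qquad\text{for all }i,\tag3$$

$$\sum_{i,x}h_{ix}\frac{a(x)}{\|x\|}e_{ix}e_{ix}'\preceq I.\tag4$$

**Step 5 (reconstruction).** Output $\hat\pi_i=\sum_xh_{ix}\psi(\hat P^{-1}x)+(1-h_i)\mathbf 1/K$. If any step is undefined, output $\mathbf 1/K$.

*Remark 1.* The vector $h_{ix}e_{ix}$ is linear in $(h_{ix},h_{ix}u_{ix})$. In these variables, Schur complements turn Step 4 into a semidefinite program of size $n^{O(K)}$. Any feasible point within $1$ of the optimum suffices.

*Remark 2.* Step 2 adapts spectral filtering [13]. Step 3 combines a SCORE-type normalization [1], the removal of isolated points [14] and the maximum-volume rule [15]. The trace penalty on a common upper bound $B$ comes from Charikar, Steinhardt and Valiant [16]. Here it lets different nodes discount different neighbors.

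### 3.2 Choice of tuning parameters

The constants $C_1,C_2,C_3$ are taken sufficiently large, in that order. The theory needs $d\le\tau\le d/\mu$. If $d$ is unknown, let $\Delta_0$ be the least cap in $\{1,2,4,\dots\}$ for which Step 1 removes at most $\mu n/8$ nodes. Set $\tau=4\mu^{-3}\Delta_0$, and then run the algorithm with $\mu^6/256$ in place of $\mu$.

### 3.3 An estimator for all regimes

This estimator is given $d,\beta,s,m,q$ and a constant $\rho\in(0,1)$. Put

$$\bar\eta=\eta+\frac m{\beta nd},\qquad\bar s=s+n\bar\eta.$$

An *explanation* of $\tilde A$ is a tuple $(P,\Theta,\Pi,A,\mathcal O)$ such that:

- the parameters satisfy Assumptions 1–3 below and $n\bar\theta^2=d$;
- the adversary can produce $\tilde A$ from $A$ using $\mathcal O$;
- $\|A-\Omega\|_{\infty\to1}\le C_4n\sqrt d$, where $C_4$ is a large constant.

We score an explanation by how atypical its noise is. Fix a partition of the nodes into at most $C$ blocks of size at most $\rho\mu n/4$. For a small constant $c_1$, let

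$$\mathcal V=\Big\{u\in\mathbb R^n:\ \|u\|_\infty\le c_1,\ \ \|u\|\le c_1\sqrt{n/d},\ \ \|u\|_{4/3}\le\frac{\bar s}{\beta\bar\eta d\,n^{1/4}}\Big\}.$$

Write $y_i=\theta_i\pi_i/\bar\theta$, and let $\phi_\rho$ be $\phi$ with $\rho\mu$ in place of $\mu$. For a block $I$, set $J_I=\{j\notin I:\|y_j\|_1\le16/(\rho\mu)\}$ and $a_j=\sum_{i\in I}u_i(A-\Omega)_{ij}/\|y_i\|_1$. The score is

$$\chi=1+\frac1{\bar s}\max_I\sup_{u\in\mathcal V}\Big\{\Big\|\sum_{j\in J_I}\phi_\rho(y_j)(\sin a_j-\mathbb E\sin a_j)\Big\|+\Big|\sum_{j\in J_I}(|a_j|-\mathbb E|a_j|)\Big|\Big\},$$

with expectations taken under the explanation's parameters. The estimator minimizes the supremum of $\mathcal L_q/\chi^4$ over all explanations. It is arbitrary if there is none.

The sine bounds the influence of each neighbor, as in robust mean estimation by characteristic functions [17].

## 4 Theoretical results

**Assumption 1.** $P$ has unit diagonal and entries in $[0,1/\mu]$, and $\sigma_K(P)\ge\beta$, where $0<\beta\le1$.

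**Assumption 2.** Each community has at least $\mu n$ pure nodes with $\theta_i\ge\mu\bar\theta$.

The unit diagonal is the usual identifiability condition [1]. Assumption 2 replaces the condition in [4] that the K-medians loss grows linearly around its minimizer, which itself forces an atom at each center. Define

$$r=\sum_{i=1}^n\min\Big\{1,\frac1{\beta^2d_i}\Big\},\qquad\kappa(\beta)=\max_{1\le k\le n}\min\Big\{k,\frac s{\beta\sqrt{d_{(k)}}}\Big\}.$$

For the algorithm, let $Y$ have rows $y_i=\sqrt{n/\tau}\,\theta_i\pi_i$, so that $\Omega=(\tau/n)YPY'$. This agrees with Section 3.3 when $\tau=d$. The first two lemmas control the eigenvectors and the centers.

**Lemma 1.** *Let Assumptions 1 and 2 hold, $m=0$ and $d\le\tau\le d/\mu$. There is a function $W\ge r$ of $A$, with $\mathbb EW\le Cr$, such that the following holds whenever $b:=s+W\le cn$. For every corruption, there are a set $T\subset S\setminus\mathcal O$ with $|S\setminus T|\le Cb$ and a matrix $M$ such that*

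$$\|U_T\Lambda M-Y_TP\|\le C\sqrt{n/d},\qquad\|M'\Lambda M-P\|\le C/\sqrt d,\qquad\|U_T-Y_TM'\|\le C\eta\sqrt n,\tag5$$

$$\|M\|+\|M^{-1}\|+\|\Lambda\|\le C,\qquad\hat\beta\asymp\sigma_K(P).\tag6$$

**Lemma 2.** *In the setting of Lemma 1, $\|\hat M-M\|\le C\eta$ after a permutation of the columns of $\hat M$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, $m=0$ and $s\le cn$. With either choice of $\tau$ in Section 3.2, the algorithm satisfies*

$$\mathcal R_2\le C\,\frac{r+\kappa(\beta)}n.$$

*In particular, for $s=0$ and up to a permutation of columns, $\mathbb E\|\hat\Pi-\Pi\|_F^2\le Cr$.*

For the lower bounds, fix a degree vector with $\theta_{\max}\le1/2$. Let $\mathcal R_q^*(\theta)$ be the minimax risk over the models that satisfy Assumptions 1 and 2 and whose degree vector is a rearrangement of $\theta$. We suppose that this class is nonempty.

**Lemma 3.** *Let $s\le\mu n/4$. Then*

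$$n\mathcal R^*_q(\theta)\ge c\sum_i\min\{1,1/(\beta^2d_i)\}^{q/2}.\tag7$$

*Moreover, suppose that the positive integers $g,L$, the number $\delta\in(0,1]$ and $t\ge d_{(Lg)}$ satisfy*

$$L^2g\le s/2,\qquad\delta\beta\min\{gt,\sqrt{ngt}\}\le s/8.\tag8$$

*Then $n\mathcal R_q^*(\theta)\ge cLg\delta^q$.*

**Theorem 2.** *Let $s\le\mu n/4$, $d\le\max\{s,n^{2/3}\}$ and $\beta_*=\beta/\sqrt{\beta+\epsilon}$. Then $\mathcal R^*_2(\theta)\ge c\,(r+\kappa(\beta_*))/n$.*

By (7), Theorem 1 is optimal at $s=0$. In the range of Theorem 2, it is optimal for every degree vector as soon as $\beta$ or $\epsilon$ is bounded below. For example, take a fixed $P$ and $d_{(k)}\asymp d(k/n)^{1/a}$. Corruption then contributes $(\epsilon^2/d)^{a/(2a+1)}$, provided that this lies between $1/n$ and $1$. The lower tail of the degrees thus changes the exponent.

To cover all signal strengths and densities, we exclude very small degrees.

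**Assumption 3.** $\theta_i\ge\mu\bar\theta$ for all $i$.

For an explanation, let $m_i$ count its flipped pairs at node $i$. A circle marks the quantities of a second explanation.

**Lemma 4.** *Let $2s\le(1-\rho)\mu n$ and $\bar\eta\le c$.*

*(a) Under Assumptions 1–3, $\mathbb E\chi^4\le C$. With probability at least $1-e^{-n}$, the true tuple is an explanation for every corruption.*

*(b) The communities in the explanations of $\tilde A$ can be labeled so that any two explanations satisfy, for all $i\notin\mathcal O\cup\mathcal O^\circ$,*

$$\|\pi_i-\pi_i^\circ\|\le C\frac{m_i+m_i^\circ}{\beta d}+C(\chi+\chi^\circ)\big(\delta_i^{(1)}+\delta_i^{(2)}+\delta_i^{(3)}\big).$$

*Here the nonnegative vectors $\delta^{(l)}$ depend on the pair, and*

$$\|\delta^{(1)}\|_1\le\frac{\bar s}{\beta d},\qquad\|\delta^{(2)}\|\le\frac{\bar s}{\beta\sqrt{nd}},\qquad\|\delta^{(3)}\|_4\le\bar\eta\,n^{1/4}.$$

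Lemmas 3 and 4 give our main result.

**Theorem 3.** *Let $1\le q\le2$, $0<d\le n/4$, $0<\beta\le1$, $m\ge0$ and $2s\le(1-\rho)\mu n$. Over the models that satisfy Assumptions 1–3 and have $n\bar\theta^2=d$, the minimax value of $\mathcal R_q$ lies between $c$ and $C$ times the quantity (1). The estimator of Section 3.3 attains this rate.*

*Remark 3.* Take $m=0$ and $\eta\le1$.

- If $d\asymp n$ and $\beta\asymp1$, the squared Frobenius rate is $1/n+s^{5/2}/n^3$. Corruption leaves the rate unchanged exactly when $s=O(n^{4/5})$.
- If $\beta\le\epsilon$, the squared Frobenius rate is $\eta^2+\epsilon^{3/2}\eta$, and the corresponding threshold is $\epsilon\asymp\eta^{2/3}$.
- The mixed-Hamming rate is $\eta$ for every $s$ in the theorem.

*Remark 4.* The breakdown point $s=\mu n/2$ is exact. Take $P=I$, give each community $k\ge3$ its $\lceil\mu n\rceil$ pure nodes with parameter $\theta_0$, and choose three further sets $B_0,B_1,B_2$ of this size. Say that a node has angle $\alpha$ if $\theta_i\pi_i=\theta_0(\cos\alpha,\sin\alpha,0,\dots,0)'$. Give $B_0,B_1,B_2$ and the remaining nodes the angles $0^\circ,45^\circ,90^\circ,67.5^\circ$ in one model, and $90^\circ,0^\circ,45^\circ,22.5^\circ$ in another.

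The two models have the same $d$, and the same $\Omega$ outside $B_0$. If $2s\ge|B_0|$, wiring half of $B_0$ according to each model gives a graph that the adversary can produce under both. The nodes of $B_1$ are pure in one model and evenly mixed in the other, so the risk is at least $c$.

## 5 Discussion

Both forms of $\Phi$ have one source. A set of corrupted neighbors can make only a small group of nodes ambiguous, but corrupted decoys allow many such groups to be ambiguous at once. The proof of Theorem 3 shows that no attack does better, up to constants.

We do not know whether (1) can be attained in polynomial time in all regimes. Theorems 1 and 2 also leave a gap when very small degrees occur together with high density, or with both $\beta$ and $\epsilon$ small. The dependence on a growing $K$ remains to be studied.

## Supplementary: proofs

We use three elementary facts.

1. Node $i$ has weight at least $1/K$ on some community. A pure node $j\ne i$ from Assumption 2 gives $1\ge\Omega_{ij}\ge\mu\theta_i\bar\theta/K$. Hence $d_i\le Cn$ and $d\le Cn$.
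2. We have $d_{(k)}\le2d$ for $k\le\lceil n/2\rceil$. Hence $r\ge(n/4)\min\{1,\eta^2\}\ge c$.
3. For nonzero $y\ge0$ and any $v$, $\|\psi(v)-\psi(y)\|\le C\|v-y\|/\|y\|_1$.

In S1–S3 we may take $\beta=\min\{1,\sigma_K(P)\}\asymp\sigma_K(P)$, since the bounds decrease in $\beta$. We may also take $d\ge1$, since otherwise $r\ge n/4$.

### S1. Proof of Lemma 1

**Concentration.** We use Theorem 2.1 of [18] in the following form. Let a graph have independent edges with probabilities at most $D/n$, where $D\ge1$. With probability at least $1-1/n$, whenever deleting the edges at $10n/D$ or fewer nodes leaves maximum degree at most $3D$, the resulting adjacency matrix is within $C\sqrt D$ of the original expectation in spectral norm.

Let $J_1=\{j:\theta_j\le8\mu^{-2}\bar\theta\}$ and $J=\{j:\theta_j\le128\mu^{-6}\bar\theta\}$. Note that $\phi(y_j)=0$ outside $J_1$. Let $I$ be a fixed set on which $d_i\le2t$, where $1\le t\le Cn$. We claim that there is a random $I^-\subset I$ with

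$$\mathbb E|I\setminus I^-|\le C|I|/t,\qquad\|(A-\Omega)_{I^-,J}\|\le C\sqrt t.\tag9$$

Keep only the edges between $I$ and $J$. Their probabilities are at most $D/n$ with $D=Ct$. Call a node heavy if its degree exceeds $2D+1$. By Chernoff's bound this has probability at most $e^{-D/3}$, even given the presence of one specified edge.

Let $I^-$ consist of the nodes of $I$ that are neither heavy nor adjacent to a heavy node. Set $I^-=\emptyset$ instead if there are more than $10n/D$ heavy nodes or the cited event fails. Then

$$\Pr(i\notin I^-)\le(1+2D)e^{-D/3}+1/n\le C/t.$$

Deleting the edges at heavy nodes does not change the rows in $I^-$, and $\Omega_{jj}\le C$ on $J$. This proves (9).

Apply (9) to $J$, with $t=Cd$, and to each $I_t=\{i:t\le d_i<2t\}$ for $t=1,2,4,\dots$. Let $\mathcal E$ consist of all discarded nodes, the nodes with $d_i<1$, and the nodes of $J_1$ with degree above $16\mu^{-3}d$ in $A$. Chebyshev's inequality bounds the expected size of the last group by $Cn/d$. Put

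$$\xi_i=\sum_j(A-\Omega)_{ij}\phi(y_j),\qquad W=r+|\mathcal E|+\sum_i\min\{1,\|\xi_i\|^2/(\beta d_i)^2\}.$$

Since $\mathbb E\|\xi_i\|^2\le Cd_i$, we have $\mathbb EW\le Cr$. From now on the argument is deterministic. The condition $b\le cn$ gives $n\eta^2\le4b$, so $\eta$ is small.

Call a pure node an anchor if $\mu\le\theta_j/\bar\theta\le4/\mu$. Each community has at least $3\mu n/4$ anchors. They lie in $J_1$ and satisfy $\mu^{3/2}\le\|y_j\|_1\le4/\mu$.

**The degree filter.** Call a node light if it is uncorrupted and has degree at most $\Delta/2$ in $A$. A light node removed for its degree sends charge at least $1/2$ to $\mathcal O$. No charge exceeds $2$, so there are at most $4s$ such nodes. A light node removed for its charge has received at least $1/2$ from $\mathcal O$. Each node sends at most $1$, so there are at most $2s$ such nodes.

Let $S_0$ be the output of Step 1 and $T_0=(S_0\cap J)\setminus(\mathcal O\cup\mathcal E)$. We have shown that $|J_1\setminus T_0|\le7b$. In particular, $T_0$ has at least $\mu n/2$ anchors of each community.

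If $i\in(S_0\cap I_t)\setminus(J\cup\mathcal O\cup\mathcal E)$, then

$$\sum_{j\in T_0}(\Omega-A)_{ij}\ge\mu^2d_i/2-\Delta\ge\mu^2t/4.$$

By (9), there are at most $Cn/t$ such nodes. Summing over dyadic $t\ge d$ gives $|S_0\setminus T_0|\le Cb$.

**A perturbation bound.** Consider a stage of Step 2 at which at most $Cb$ nodes have been removed, and put $T=S\cap T_0$. The anchors give $cnI\preceq Y_T'Y_T\preceq CnI$. We claim that (5) and (6) hold, with constants independent of $C_2$, if

$$|\lambda_{K+1}|\le C_1\sqrt\tau\quad\text{and}\quad\sigma_K(U_T)\ge\sqrt n/2.\tag{10}$$

By (9) and (10), $\|U_T\Lambda U_T'-Y_TPY_T'\|\le Cn/\sqrt d$. Put $M=U_T'Y_T(Y_T'Y_T)^{-1}$, so that $\|M\|\le C$. Multiplying by $Y_T(Y_T'Y_T)^{-1}$ on one side and then on both sides gives the first two bounds in (5).

For $R=\Lambda MP^{-1}$ we obtain $\|U_TR-Y_T\|\le C\eta\sqrt n$. Hence $\|R\|\le C$ and $M'R=I+O(\eta)$. It follows that $\|M^{-1}\|\le C$ and $R^{-1}=M'+O(\eta)$, which gives the third bound. The identity $\Lambda=RPM^{-1}$ completes (6).

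**The spectral filter.** Suppose that $\|U^+_{S\setminus T}\|_F^2\le1/4$ at such a stage. Then $G=U_T^{+\prime}U_T^+\succeq\frac34I$. If $V$ contains the remaining eigenvectors, orthogonality gives $\|U_T^{+\prime}V_T\|\le1/2$. Therefore $U_T^{+\prime}A_{T,T}U_T^+$ is within $|\lambda_{K+1}|/4$ of $G\,\mathrm{diag}(\lambda_1,\dots,\lambda_{K+1})\,G$. Since $\Omega$ has rank $K$,

$$\tfrac5{16}|\lambda_{K+1}|\le\sigma_{K+1}(A_{T,T})\le C\sqrt d.$$

So (10) holds for large $C_1$. Choose $C_2$ so that $\|My_j\|\le C_2/2$ on $J$. By (5), the rows in $T$ contribute at most $C\eta^2n\le n/4$ to the sum in (2). The other rows contribute at most $n/4$, so the filter stops.

Thus, while the filter runs, $S_0\setminus T_0$ receives at least a fraction $1/(4K+4)$ of the charge. No charge exceeds $1$. By induction, at most $(4K+4)|S_0\setminus T_0|\le Cb$ nodes are ever removed.

At termination, (2) gives $\|U_{S\setminus T}\|_F^2\le n/2+C_2^2Cb\le3n/4$, so (10) holds. This proves the lemma, and also shows that $T\subset J$ and $|J_1\setminus T|\le Cb$. ∎

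### S2. Proof of Lemma 2

Let $M^{(k)}$ be the $k$-th column of $M$. By (5),

$$\ell'M^{(k)}=(\mathbf 1'Y_TP)_k/n+O(\sqrt{b/n})\in[\mu^{5/2}/3,\ C].$$

Let $V$ have columns $M^{(k)}/\ell'M^{(k)}$. Both $V$ and $V^{-1}$ are bounded.

Call $j\in T$ accurate if $\|U_j-My_j\|\le C\eta$. By (5), for large $C$, all but $\mu n/8$ nodes of $S$ are accurate. The point of an accurate node, if formed, lies within $C\eta$ of the simplex spanned by the columns of $V$. Each community has at least $3\mu n/8$ accurate anchors. Their points are formed, lie within $C\eta$ of its vertex, and are dense for large $C_3$. Conversely, every dense point is within $C\eta$ of the point of an accurate node.

Hence $[\hat v_1,\dots,\hat v_K]=VQ+O(\eta)$, where the columns of $Q$ are probability vectors and $|\det Q|\ge1-C\eta$. By Hadamard's inequality, each column $w$ of $Q$ has $\|w\|_\infty\ge\|w\|^2\ge1-C\eta$. So $Q$ is within $C\eta$ of a permutation matrix. Finally, $(M'\Lambda M)_{kk}=1+O(\eta)$, so the rescaling in Step 3 returns $M^{(k)}+O(\eta)$. ∎

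### S3. Proof of Theorem 1

We show that $n\mathcal L_2\le C(W+\kappa(\beta))$ for every corruption. This is trivial if $W\ge cn$, so we may use Lemmas 1 and 2.

**A regression for each node.** We have $\|Z_T-Y_T\|_F\le C\eta\sqrt n$ and $\|\hat P^{-1}\|\le C/\beta$. For every $u$ allowed in Step 4, the accurate anchors give

$$\Gamma(u):=\frac1n\sum_{j\in T}(1-u(j))F_jZ_j'\succeq cI,$$

because every summand is positive semidefinite.

Put $x_i^*=\tau\hat M'\Lambda My_i$. We have $\hat M'\Lambda M=P+O(\eta)$ and $Py_i\ge y_i$ entrywise, so $\|x_i^*\|\asymp d_i$. Also $\hat P^{-1}x_i^*=\tau\hat M^{-1}My_i$. Consequently

$$\|\psi(\hat P^{-1}x)-\pi_i\|\le C\eta+C\min\Big\{1,\frac{\|x-x_i^*\|}{\beta\max(d_i,\|x\|)}\Big\}.\tag{11}$$

For $\|x\|\le2\|x_i^*\|$ this follows from fact 3. For larger $x$ the minimum is at least $c$.

Let $N_i=(A_{ij}-Z_j'x_i^*/n)_{j\in T}$. By (5), it differs from the corresponding row of $A-\Omega$ by at most $Cd_i/\sqrt{nd}$ in norm. Since $t|I_t|\le nd$, (9) gives

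$$\sum_{i\in I_t\setminus\mathcal E}N_iN_i'\preceq CtI.\tag{12}$$

Let $t_0\ge C'^2/\beta^2$ be a power of two and put $\gamma=C'/(\beta\sqrt{t_0})\le1$, where $C'$ is a large constant. We have $\sum_{j\in J}\|F_j1_{j\in T}-\phi(y_j)\|^2\le Cb$. By (9),

$$F_T'N_i=\xi_i+\zeta_i+O(d_i/\sqrt d),\qquad\sum_{i\in I_t\setminus\mathcal E}\|\zeta_i\|^2\le Ctb.$$

Thus $\omega_i=\min\{1,\|F_T'N_i\|^2/(\beta d_i)^2\}$ satisfies

$$\sum_{i\notin\mathcal E,\ d_i\ge t_0}\omega_i\le C(W+\gamma b).\tag{13}$$

Let $\mathcal G=\{i\notin\mathcal O\cup\mathcal E:d_i\ge t_0,\ \omega_i\le c\}$, $n_0=\#\{i:d_i<t_0\}$ and $n_1=n-|\mathcal G|$. Then

$$n_1-|\mathcal O|\le n_0+C(W+\gamma b).\tag{14}$$

**Two comparisons.** For $i\in\mathcal G$, put weight $1$ on the lattice point $x$ nearest to $x_i^*+\Gamma(0)^{-1}F_T'N_i$, and take $u_{ix}=\mathbf 1_{S\setminus T}$. Then $\|x\|\asymp d_i$ and $\|F'e_{ix}\|\le C$. The residual vanishes outside $T$. On $T$ it is within $C/\sqrt n$ of $(I-Z_T\Gamma(0)^{-1}F_T'/n)N_i$.

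By (12), the left side of (4) has norm at most $\sum_{t\ge t_0}C/(\beta\sqrt t)\le\gamma$. The constraints (3) hold with $B_0=\gamma\mathbf 1_{S\setminus T}\mathbf 1_{S\setminus T}'$, whose trace is at most $C\gamma b$.

Let $(h,u,B)$ now denote the computed solution. Comparison with this feasible point gives

$$\mathrm{tr}B\le n_1+C\gamma b+1.\tag{15}$$

For a second feasible point, use the construction above on $\mathcal G$, the computed solution with weights $(1-\gamma)h$ outside $\mathcal G$, and the matrix $B+B_0$. This gives

$$\sum_{i\in\mathcal G}(1-h_i)\le\gamma n_1+C\gamma b+1.\tag{16}$$

**The error on $\mathcal G$.** For $i\in\mathcal G$, the definition of $e_{ix}$ gives

$$\Gamma(u_{ix})(x-x_i^*)=F_T'N_i-F'e_{ix}-p_{ix}+\tilde p_{ix},\tag{17}$$

where $p_{ix}=\sum_{j\in T}u_{ix}(j)N_i(j)F_j$ and $\tilde p_{ix}=\sum_{j\in S\setminus T}e_{ix}(j)F_j$.

Test the last constraint in (3) on the vectors $(N_i(j)F_j(k))_{j\in T}$, extended by zero, and use (12). Test (4) on the columns of $F$ restricted to $S\setminus T$. We obtain

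$$\sum_{i\in\mathcal G\cap I_t}\sum_xh_{ix}\frac{\|p_{ix}\|^2}{\beta\|x\|^{1/2}}\le Ct\,\mathrm{tr}B,\qquad\sum_{i,x}h_{ix}\frac{\|\tilde p_{ix}\|^2}{\beta\|x\|^{3/2}}\le Cb.$$

Summing over dyadic $t\ge t_0$ yields

$$\sum_{i\in\mathcal G}\sum_xh_{ix}\frac{\|p_{ix}\|^2+\|\tilde p_{ix}\|^2}{\beta^2\max(d_i,\|x\|)^2}\le C\gamma(\mathrm{tr}B+b).$$

By (3), the same sum for $F'e_{ix}$ is at most $\sum_{i\in\mathcal G}1/(\beta^2d_i)\le r$. Combining (11) and (13)–(17) with the convexity of the squared norm gives

$$n\mathcal L_2\le C(W+n_0+\gamma s).$$

Let $k$ be the least index with $k\ge s/(\beta\sqrt{d_{(k)}})$. If there is none, then $\kappa(\beta)=n$ and the theorem is trivial. Otherwise take for $t_0$ the largest power of two not exceeding $\max\{d_{(k)},2C'^2/\beta^2\}$. Then $n_0\le k-1+Cr\le\kappa(\beta)+Cr$ and $\gamma s\le C\kappa(\beta)$, as required.

**The data-driven $\tau$.** The set $\mathcal E$ does not depend on $\tau$, and $r+|\mathcal E|\le cn$ with probability at least $1-Cr/n$. On this event, a cap of at least $32\mu^{-3}d$ removes at most $\mu^2n/8+7s+|\mathcal E|\le\mu n/8$ nodes. Hence $\Delta_0\le64\mu^{-3}d$.

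With cap $\Delta_0$, at least $\mu n/2$ anchors of the first community survive outside $\mathcal O\cup\mathcal E$. By (9), their average degree among themselves is at least $\mu^3d/2-C\sqrt d\ge\mu^3d/4$. So $\tau$ takes one of boundedly many fixed values in $[d,256\mu^{-6}d]$. Summing the risk bounds over these values completes the proof. ∎

### S4. Proof of Lemma 3

Order the nodes by increasing $\theta_i$. Make the last $K\lceil\mu n\rceil\le n/2$ nodes pure, with equal numbers in each community. Unspecified memberships equal $\mathbf 1/K$. Set

$$P=(1-\beta)\mathbf 1\mathbf 1'+\beta I,\qquad\pi^\pm=\frac{\mathbf 1}K\pm\frac{\delta}{2K}(1,-1,0,\dots,0)'.$$

Changing $\pi_i$ from $\pi^+$ to $\pi^-$ changes $\Omega_{ij}$ by at most $\delta\beta\theta_i\theta_j/K$. Both values lie in $[\theta_i\theta_j/(2K),1/4]$. The Kullback–Leibler divergence for this pair is therefore at most $2\delta^2\beta^2\theta_i\theta_j$.

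We first remove the permutation from the loss. At most one labeling of $\hat\Pi$ has $\hat\pi_i(k)>1/2$ for a majority of the pure nodes of each community $k$. Use that labeling when it exists. If $\mathcal L_q<\mu/16$, it exists and is optimal, because $s\le\mu n/4$. Thus $\mathcal L_q$ is always at least $\mu/32$ times the unpermuted loss of the relabeled estimator.

For (7), give the first $\lceil n/2\rceil$ nodes independent random signs, with $\delta_i^2=\min\{1,1/(4\beta^2d_i)\}$. Flipping one sign changes the law of $A$ by at most $1/2$ in total variation. Assouad's argument gives the lower bound $c\sum_i\delta_i^q$, which proves (7).

The second part combines a grid design, as in Steinhardt's bound for semi-random cliques [19], with the mixture argument for contamination [20].

Split the $Lg$ smallest degree parameters into $L$ lists of length $g$. Arrange the first $L^2g$ nodes in an $L\times L$ grid of cells of size $g$, and attach list $a+b\bmod L$ to cell $(a,b)$. Each of the $2L$ lines defines a model. The nodes on the line receive their attached parameters, and membership $\pi^+$ if the line is horizontal or $\pi^-$ if it is vertical. The other grid nodes receive the unused degree parameters.

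For a node $j$ outside the grid and a given cell, let $Q^\pm$ be the two laws of the edges between them. Let $\epsilon_j$ be their largest total variation distance over all cells. A union bound and Pinsker's inequality give

$$\epsilon_j\le\delta\beta\min\big\{g\theta_{Lg}\theta_j,\ (g\theta_{Lg}\theta_j)^{1/2}\big\}.$$

By Cauchy–Schwarz and (8), $\sum_j\epsilon_j\le s/8$. We can write $Q^\pm=(1-\epsilon_j)Q^0+\epsilon_jR^\pm$ for suitable laws $Q^0,R^\pm$.

Draw independent Bernoulli$(\epsilon_j)$ variables $\xi_{ja}$ and $\zeta_{jb}$. Given these, generate the following parts of $\tilde A$ independently.

- The edges from $j$ to cell $(a,b)$ have law $Q^0$ if $\xi_{ja}=\zeta_{jb}=0$, law $R^+$ if $\zeta_{jb}=1$, and law $R^-$ otherwise.
- Pairs inside the grid use the attached parameters and the common value $\pi^{+\prime}P\pi^+=\pi^{-\prime}P\pi^-$.
- Pairs outside the grid follow the law shared by all the models.

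For horizontal line $a$, let $\mathcal O$ consist of the grid nodes off that line and the nodes with $\xi_{ja}=1$. Condition on $\xi$ and average over $\zeta$. The graph outside $\mathcal O$ then has exactly the law of that line's model, so it can be completed to a sample $A$ from the model. By Markov's inequality, $|\mathcal O|\le s$ with probability at least $3/4$. Vertical lines are treated with $\xi$ and $\zeta$ exchanged.

For each cell, with probability at least $1/2$, both its lines give permitted corruptions. The same estimates are then compared with both $\pi^+$ and $\pi^-$. So $n$ times the sum of the $2L$ risks is at least $cL^2g\delta^q$. ∎

### S5. Proof of Theorem 2

We first show, for $1\le q\le2$ and every density, that

$$n\mathcal R_q^*(\theta)\ge cv,\qquad v=\min\{k,s/(\beta_*\sqrt t)\},\tag{18}$$

whenever $k\le\lceil n/2\rceil$, $t=d_{(k)}$ and $s\ge\beta t/2$.

If $\beta_*^2t\le16$ or $v<2$, this follows from (7). Otherwise $2\le v\le s/4$. Take $g=\lceil2v^2/s\rceil\le v$, $L=\lfloor v/g\rfloor$ and $\delta=1/64$. Then $v/2\le Lg\le v$ and $L^2g\le s/2$.

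Since $\beta_*^2\le\beta$, we have $gt\le4s/\beta_*^2=4s(\beta+\epsilon)/\beta^2$. If $\epsilon\le\beta$, then $\beta gt\le8s$. If $\beta\le\epsilon$, then $\beta\sqrt{ngt}\le3s$. So (8) holds, and (18) follows.

If instead $s<\beta t/2\le d$, the hypothesis of the theorem gives $d\le n^{2/3}$. Then $v\le\min\{n,\sqrt{2d}\}\le Cr$, and (7) suffices. Finally, restricting to $k\le\lceil n/2\rceil$ reduces $\kappa(\beta_*)$ by at most a factor of two. ∎

### S6. Proof of Lemma 4

**Part (a).** We have $d\ge1$, $\sum_{i,j}\Omega_{ij}\le Cnd$ and $\mathrm{tr}\,\Omega\le C\max_id_i\le Cn$. Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors give $\|A-\Omega\|_{\infty\to1}\le C_4n\sqrt d$ with probability at least $1-e^{-n}$.

For a block $I$, the columns $(A_{ij})_{i\in I}$, $j\in J_I$, are independent. We symmetrize and apply the contraction inequality [21, Theorem 4.12]. For independent signs $\varepsilon_j$ and 1-Lipschitz functions $f_j$ vanishing at $0$, it states that

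$$\mathbb E\sup_a\Big|\sum_j\varepsilon_jf_j(a_j)\Big|^4\le16\,\mathbb E\sup_a\Big|\sum_j\varepsilon_ja_j\Big|^4,$$

where $a$ ranges over any bounded set. Together with Hölder's inequality, this gives

$$\mathbb E(\chi-1)^4\le\frac C{(\beta\bar\eta d)^4n}\sum_I\sum_{i\in I}\mathbb E\Big(\sum_{j\in J_I}\frac{\varepsilon_j(A-\Omega)_{ij}}{\|y_i\|_1}\Big)^4\le\frac{Cd^2}{(\beta\bar\eta d)^4}\le C.$$

**Part (b): matching the communities.** Let $G$ be the complement of $\mathcal O\cup\mathcal O^\circ$. It contains at least $\rho\mu n$ pure nodes of each community of each explanation. On $G$, the graphs $A$ and $A^\circ$ differ in at most $2m$ pairs, so

$$\|Y_GPY_G'-Y_G^\circ P^\circ Y_G^{\circ\prime}\|_{\infty\to1}\le C\beta\bar\eta n^2.$$

Rescaled indicators of the pure nodes give matrices $L,L^\circ$ with entries in $[0,C/n]$ and $Y_G'L=Y_G^{\circ\prime}L^\circ=I$. The matrices $B=L'Y_G^\circ$ and $B^\circ=L^{\circ\prime}Y_G$ are nonnegative and bounded. Multiplying the last display by $L$ and by $L^\circ$ gives

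$$\sum_{i\in G}\|Py_i-BP^\circ y_i^\circ\|+\sum_{i\in G}\|P^\circ y_i^\circ-B^\circ Py_i\|\le C\beta\bar\eta n.\tag{19}$$

With $R=P^{-1}BP^\circ$, we get $\sum_{i\in G}\|y_i-Ry_i^\circ\|\le C\bar\eta n$. Averaging these relations against $L^\circ$ and $L$ yields

$$R=B^{\circ\prime}+O(\bar\eta),\qquad RB'=I+O(\bar\eta),\qquad P=BP^\circ B'+O(\bar\eta).$$

In particular, $BB^\circ=I+O(\bar\eta)$. For each $k$ there is therefore an $l$ with $B_{kl},B^\circ_{lk}\ge c$. Nonnegativity forces $B_{k'l}\le C\bar\eta$ for $k'\ne k$, so $k\mapsto l$ is a permutation. The unit diagonals give $B_{kl}=1+O(\bar\eta)$. After relabeling, $B$, $B^\circ$ and $R$ all equal $I+O(\bar\eta)$, and

$$\sum_{i\in G}\|y_i-y_i^\circ\|\le C\bar\eta n.\tag{20}$$

Label every explanation to match one fixed explanation. Any two are then matched by the identity. Indeed, another permutation would move at least $2\mu n$ pure nodes, of which at least $\mu n/2$ lie outside all three corrupted sets. This would contradict (20) for the three pairs.

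For $i\in G$, put $w_i=\max\{\|y_i\|_1,\|y_i^\circ\|_1\}\ge\mu$ and $g_i=P(y_i-B^{\circ\prime}y_i^\circ)/w_i$. By fact 3 and (19),

$$\|\pi_i-\pi_i^\circ\|\le C(\|g_i\|/\beta+\bar\eta),\qquad\sum_{j\in G}\Big|\frac{\Omega_{ij}-\Omega_{ij}^\circ}{w_i}-\frac dng_i'y_j\Big|\le C\beta\bar\eta d.\tag{21}$$

**Part (b): comparing the nodes.** Let $G_1=\{i\in G:m_i+m_i^\circ\le c_1d\|g_i\|\}$ and $X=(\chi+\chi^\circ)\bar s$. We claim that

$$\Sigma:=d\sum_{i\in G_1}|u_i|\,\|g_i\|\le CX\qquad\text{for all }u\in\mathcal V.\tag{22}$$

In the proof of (22), the constants do not depend on $c_1$. It suffices to treat $u$ supported on $G_1\cap I$ for one block $I$. Changing the signs of $u$ to match one coordinate of the $g_i$, we may assume that $d\|\sum_iu_ig_i\|\ge\Sigma/K$.

Let $T=G\cap J_I\cap J_I^\circ$, $f_j=\phi_\rho(y_j)$ and $f_j^\circ=\phi_\rho(y^\circ_j)$. A node of $G\setminus(I\cup T)$ with $f_j\ne0$ or $f_j^\circ\ne0$ has $\|y_j-y_j^\circ\|_1\ge1$. So (20) gives

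$$\sum_{j\in J_I\setminus T}\|f_j\|+\sum_{j\in J_I^\circ\setminus T}\|f_j^\circ\|+\sum_{j\in T}\|f_j-f_j^\circ\|\le C\bar s.\tag{23}$$

Each community has at least $\rho\mu n/4$ pure nodes in $T$ with $\|y_j\|_1\le4/(\rho\mu)$. Hence $\sum_{j\in T}f_jy_j'\succeq cnI$. The numbers $h_j=(d/n)\sum_iu_ig_i'y_j$ thus satisfy

$$\max_{j\in T}|h_j|\le C\Sigma/n,\qquad\Big\|\sum_{j\in T}f_jh_j\Big\|\ge c\Sigma.\tag{24}$$

Put $v_i=u_i/w_i$, $a_j=\sum_iv_i(A-\Omega)_{ij}$ and $a_j^\circ=\sum_iv_i(A^\circ-\Omega^\circ)_{ij}$. Shrinking coordinates preserves $\mathcal V$, so both statistics are covered by the respective scores. For $j\in J_I$, the variance of $a_j$ is at most $C\|u\|^2d/n\le Cc_1^2$, and likewise for $a_j^\circ$. Therefore

$$\sum_{j\in T}(|a_j|+|a_j^\circ|)\le Cc_1n+X.\tag{25}$$

Hölder's inequality gives $\|u\|_1\le\bar s/(\beta\bar\eta d)$. By (21) and the definition of $G_1$,

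$$\sum_{j\in T}|a_j^\circ-a_j-h_j|\le C\bar s+Cc_1\Sigma.\tag{26}$$

For small $c_1$, (24)–(26) imply $\Sigma\le C(c_1n+X)$. This proves (22) if $X\ge c_1n$.

Suppose now that $X<c_1n$, so that $\Sigma\le Cc_1n$. Use the inequality $|\sin(a+h)-\sin a-h|\le|h|(|a|+|h|)$ with (24)–(26). It gives

$$\Big\|\sum_{j\in T}f_j(\sin a_j^\circ-\sin a_j-h_j)\Big\|\le C\bar s+Cc_1\Sigma.\tag{27}$$

The mean of $\sin a_j$ is the imaginary part of $\prod_i\varphi(v_i,\Omega_{ij})$, where

$$\varphi(v,p)=e^{-\mathrm ivp}\big(1+p(e^{\mathrm iv}-1)\big).$$

For $p\in[0,1]$, we have $|\varphi|\le1$ and $|\partial_p\varphi|\le2v^2$. Since $|v_i|\le c_1/\mu$, (21) gives

$$\sum_{j\in T}|\mathbb E^\circ\sin a_j^\circ-\mathbb E\sin a_j|\le2\sum_{j\in T}\sum_iv_i^2|\Omega_{ij}-\Omega^\circ_{ij}|\le Cc_1(\Sigma+\bar s).$$

By (23) and the definition of the scores, it follows that

$$\Big\|\sum_{j\in T}f_j(\sin a_j^\circ-\sin a_j)\Big\|\le CX+Cc_1\Sigma.$$

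With (24) and (27), this gives $c\Sigma\le CX+Cc_1\Sigma$. Fixing $c_1$ small enough proves (22).

The set $\mathcal V$ is an intersection of three norm balls, so its polar is the convex hull of the dual $\ell_1$, $\ell_2$ and $\ell_4$ balls. By (22), the vector $(\|g_i\|/\beta)_{i\in G_1}$ therefore has the decomposition stated in the lemma. Outside $G_1$ we have $\|g_i\|/\beta\le C(m_i+m_i^\circ)/(\beta d)$. The term $\bar\eta$ in (21) is absorbed in $\delta^{(3)}$. ∎

### S7. Proof of Theorem 3

**Upper bound.** We may assume that $\bar\eta\le c$, since the loss is bounded. Define

$$V(x)=\Big(\frac x{\beta d}\Big)^{2q}\quad(x\le\beta d),\qquad V(x)=\frac x{\beta d}+\frac{x^2}{\beta^2nd}\quad(x>\beta d).$$

This function is increasing, $V(2x)\le CV(x)$, and $\sqrt{sV(s)}\asymp n\Phi$.

For two explanations, put $\delta_i=\sum_{l=1}^3\min\{1,\delta_i^{(l)}\}$ on $G$ and $\delta_i=0$ elsewhere. Lemma 4 gives, for $i\in G$,

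$$\|\pi_i-\pi_i^\circ\|^q\le C\frac{m_i+m_i^\circ}{\beta d}+C(\chi+\chi^\circ)^2\delta_i^q.\tag{28}$$

Its three norm bounds give

$$\sum_i\delta_i^q\le Cn\bar\eta^q,\qquad\sum_i\delta_i^{2q}\le C\big(V(\bar s)+n\bar\eta^{2q}\big).\tag{29}$$

Fix $\tilde A$ and any finitely supported distribution on its labeled explanations. Write $\mathsf E$ for the expectation over two independent draws. Let $p_i$ be the probability that $i\notin\mathcal O$, and let $\check\pi_i$ be the conditional mean of $\pi_i$ on that event. Nodes with $p_i=0$ play no role. By Jensen's inequality and (28),

$$\mathsf E\big[1_{i\notin\mathcal O}\|\check\pi_i-\pi_i\|^q\big]\le\frac{\mathsf E[1_{i\in G}\|\pi_i-\pi_i^\circ\|^q]}{p_i}\le C\frac{\mathsf Em_i}{\beta d}+\frac C{p_i}\mathsf E\big[(\chi+\chi^\circ)^2\delta_i^q\big].$$

For the nodes with $p_i\ge1/2$, we sum the last term using the first bound in (29).

At most $2s$ nodes have $p_i<1/2$. The event $i\in G$ has probability $p_i^2$, so Cauchy–Schwarz bounds the last term by $C\,\mathsf E[(\chi+\chi^\circ)^4\delta_i^{2q}]^{1/2}$. We sum over these nodes using Cauchy–Schwarz again and the second bound in (29). Since $\chi\ge1$,

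$$\mathsf E\sum_{i\notin\mathcal O}\|\check\pi_i-\pi_i\|^q\le CD\,\mathsf E\chi^4,\qquad D=n\bar\eta^q+\frac m{\beta d}+\sqrt{sV(\bar s)}.$$

Each explanation defines a continuous convex function $\check\Pi\mapsto\sum_{i\notin\mathcal O}\|\check\pi_i-\pi_i\|^q-CD\chi^4$ on a compact convex set. We have shown that every convex combination of these functions has a nonpositive minimum. By the minimax theorem and compactness, one $\check\Pi$ makes them all nonpositive.

The estimator therefore satisfies $n\mathcal L_q\le CD\chi^4$ for every explanation. The score does not depend on the corruption, so Lemma 4(a) gives $n\mathcal R_q\le CD$.

It remains to show that $D\le C(n\eta^q+m/(\beta d)+n\Phi)$. Only the term $\sqrt{sV(\bar s)}$ needs an argument. We may replace $\bar s$ by the largest of $s$, $m/(\beta d)$ and $n\eta$. The first case gives $n\Phi$. The second gives at most $Cm/(\beta d)$, because $V(x)\le2x$ for $x\le n$. In the third case $s\le n\eta$, and there are two possibilities.

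- If $n\eta\le\beta d$, then $n^2\le(\beta d)^3$. Hence $sV(n\eta)\le\beta d\,\eta^{2q}(n/(\beta d))^4\le n^2\eta^{2q}$.
- If $n\eta>\beta d$, then $sV(n\eta)\le sn\beta\eta^3+n^2\eta^4$. For $s>\beta d$, we have $sn\beta\eta^3\le n^2\eta^4+s^2/d\le n^2\eta^4+sV(s)$. For $s\le\beta d$, we have $sn\beta\eta^3\le n\eta\le n^2\eta^4$, because $n\eta^3>1$.

Since $\eta^2\le\eta^q$, the upper bound follows.

**Lower bound.** Take $\theta_i=\sqrt{d/n}$ for all $i$. Reducing $s$ by a constant factor if necessary, we may assume that $s\le\mu n/4$. By (7), the risk is at least $c\min\{1,\eta^q\}\ge c/n$. We may thus assume that $\eta\le1$ and ignore terms of order $1/n$.

If $s>\beta d$, then (18) gives the term $\Phi$. If $2\le s\le\beta d$, it follows from Lemma 3 with $g=1$, $L=\lfloor\sqrt{s/2}\rfloor$ and $\delta=s/(8\beta d)$.

For the edge term, let $k=\lfloor\min\{m/(4\beta d),n/2\}\rfloor$. In the setting of S4 with $\delta=1$, give the first $k$ nodes membership $\pi^+$ in one model and $\pi^-$ in another. Under the edgewise optimal coupling, the expected number of differing pairs is at most $k\beta d\le m/4$. With probability at least $3/4$, the adversary can therefore turn the first graph into the second. One of the two risks is at least $ck/n$. ∎
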